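# A gap-free geometric Newton method for Oja's vector field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric Newton method of Absil, Ishteva, De Lathauwer and Van Huffel converges locally quadratically to the full-rank zeros of $F(X)=AX-XX^TAX$ when the symmetric positive-definite matrix $A$ has simple eigenvalues. We keep their Newton equation, alter the update by a second-order term that does not involve $A$, and start from a slightly stretched orthonormal basis. If the parameter $\gamma$ of the update is large enough, local quadratic convergence then holds for arbitrary multiplicities. Once a large multiple of the identity is added to $A$, the method converges to a principal subspace from every subspace that has no direction orthogonal to a given principal subspace, provided that $\gamma$ exceeds a polynomial in the number of columns and in the tangents of the initial angles. For one of our two updates, $k$ steps then multiply the residual by at most $(\gamma^2/\sqrt k)^k$, whatever the order of $A$ and the gaps in its spectrum. The power of $k$ is sharp for this method.

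## 1. Introduction

Fix integers $0<p<n$ and a real symmetric matrix $A$ of order $n$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Oja's flow [14] is the differential equation $\dot X=F(X)$, where

$$F(X)=AX-XX^TAX,\qquad X\in\mathbb R^{n\times p}.\tag{1}$$

The full-rank zeros of $F$ are the orthonormal bases of the $p$-dimensional invariant subspaces of $A$. Such a subspace is *principal* if it carries the eigenvalues $\lambda_1,\dots,\lambda_p$. When $\lambda_p>\lambda_{p+1}$, the flow finds the principal subspace from every full-rank initial point whose column space has no direction orthogonal to it [20]. The convergence is only exponential in time, and it slows down as the gap $\lambda_p-\lambda_{p+1}$ closes.

With the aim of accelerating the flow, Absil, Ishteva, De Lathauwer and Van Huffel [1] formulated Newton's method for $F$ on the quotient $\mathbb R_*^{n\times p}/\mathrm O_p$ of the full-rank matrices by the orthogonal group. They proved local quadratic convergence when the eigenvalues of $A$ are simple. Spectral separation is essential to their argument. If an invariant subspace shares an eigenvalue with its orthogonal complement, the corresponding zero is not isolated in the quotient, and the Jacobian is singular there. If a gap is merely small, the method can leave the principal subspace from points very close to it (Section 2).

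Related results also depend on gaps. Newton's method on the Grassmann manifold [8, 10] converges locally, even cubically, to nondegenerate invariant subspaces; heuristics that enlarge its basins are studied in [4]. The recent second-order landing method [18] assumes nondegeneracy as well. Trust-region methods combine global convergence to critical points with an asymptotic superlinear rate [2]. Quadratic convergence to non-isolated solutions is known for the Levenberg–Marquardt method [19], for a rank-truncated Newton method [21] and for cubic regularization [15], whereas the unregularized Newton method can fail [15]. These local estimates involve an error-bound constant, which for (1) deteriorates with the gap.

Bounds that are free of gaps exist, but they are not superlinear. For accuracy $\varepsilon$, the bounds for gradient and block Krylov methods are powers of $1/\varepsilon$ [5, 13], and those for shift-and-invert methods require at least of the order of $\log(1/\varepsilon)$ linear solves [6, 9].

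In this paper, we show that the Newton equation of [1] yields a method that is both superlinear and gap-free. We change only the retraction and the scaling of the initial basis, and no line search or definiteness test is added. We give two retractions, each with a parameter $\gamma$. For $\gamma$ above a polynomial in $p$, in $\lambda_1/\lambda_n$ and in a bound $\tau$ on the tangents of the initial angles, we prove the following (Theorem 4.1).

- Local quadratic convergence holds at every full-rank zero, with no assumption on multiplicities.
- The iterates converge to a principal subspace as soon as the initial relative residual is at most $\gamma^{-5}$. This threshold involves neither the gaps nor $n$, and every starting subspace meets it after a shift of $A$ (Corollary 4.2).
- In that case, with the second retraction, $k$ steps multiply the residual by at most $(\gamma^2/\sqrt k)^k$. For fixed $\gamma$, the number of steps is thus of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, uniformly in $A$.

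We know of no earlier bound, for an iteration on $n\times p$ matrices, that is superlinear and independent of both the gaps and $n$.

The mechanism is that a stretched basis moves the Ritz values upward in the Newton equation, and our retractions keep the stretch larger than the residual. The effect resembles that of a shift proportional to the residual, which is a known device in pseudo-transient continuation [12] and in gradient regularization [7].

## 2. The geometric Newton method near a small gap

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{sym}$, $\operatorname{skew}$ for the symmetric and skew-symmetric parts. For $X\in\mathbb R_*^{n\times p}$, put

$$G=X^TX,\quad M=G^{-1}X^TAX,\quad L=GM+\operatorname{skew}(M),\quad \Pi_X=I-XG^{-1}X^T .$$

Let $\operatorname{uf}(X)=XG^{-1/2}$ be the orthonormal polar factor. The residual

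$$r(X)=\|F(\operatorname{uf}(X))\|=\|\Pi_XA\operatorname{uf}(X)\|$$

depends only on the column space of $X$. It does not change when a multiple of $I$ is added to $A$.

The horizontal space of [1] and the projection onto it are

$$\mathcal H_X=\{XS+W:\ S^T=S,\ X^TW=0\},\qquad P^{\rm h}_X(Z)=Z-X\operatorname{skew}(G^{-1}X^TZ).$$

The projected vector field is $\bar\xi(X)=P^{\rm h}_X(F(X))=AX-XL$. The method of [1] solves

$$P^{\rm h}_X\big(\mathrm D\bar\xi(X)[Z]\big)=-\bar\xi(X),\qquad Z\in\mathcal H_X,\tag{2}$$

and moves to $Y=X+Z$. The kernel of $P^{\rm h}_X$ consists of the matrices $X\Omega$ with $\Omega^T=-\Omega$. Hence a horizontal $Z$ solves (2) if and only if, for some $p\times p$ matrix $T$,

$$AY-YL=XT,\qquad \operatorname{sym}(T)=Z^TAX+X^TAZ.\tag{3}$$

The next proposition shows that the neighborhood of convergence in [1] has to shrink with the gap.

**Proposition 2.1 (a small gap).** *Let $p=1$ and $A=\operatorname{diag}(2,2-\epsilon,1)$ with $0<\epsilon<1$, and let $v_1,v_2,v_3$ be the coordinate vectors. There is a unit vector at distance $\sqrt{2\epsilon}$ from $v_1$ that one step of the method of [1] sends to a multiple of $v_2$.*

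*Proof.* Take $x=(1-\epsilon,\sqrt\epsilon,\sqrt{\epsilon(1-\epsilon)})^T$. Then $\|x\|=1$, $\|x-v_1\|^2=2\epsilon$ and $L=2-\epsilon$. The second row of (3) forces $T=0$, and the remaining equations give $Y=v_2/\sqrt\epsilon$. $\square$

## 3. Two retractions on $\mathbb R_*^{n\times p}/\mathrm O_p$

Fix $\gamma\ge1$. For $Z\in\mathcal H_X$ and $Y=X+Z$, we define the *scalar update*

$$X_+=(1+\omega)^{1/2}\,Y,\qquad \omega=\gamma\|X^TZ\|\|Z\|+\sqrt\gamma\,\|Z\|^2,\tag{4}$$

and, for small $Z$, the *Gram update*

$$X_+=\operatorname{uf}(Y)\,\big(Y^TY-Z^TZ+\omega I\big)^{1/2},\qquad \omega=\gamma\|X^TZ\|\|Z\|.\tag{5}$$

Both commute with the action of $\mathrm O_p$, have the column space of $Y$, and differ from $Y$ by terms of second order in $Z$. They are thus retractions on the quotient in the sense of [3], except that the norms in $\omega$ are not smooth. The first requires no orthogonalization. The second replaces the quadratic term $Z^TZ$ of the new Gram matrix by a multiple of the identity.

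In the proofs we normalize $\lambda_1=1$, which does not affect the solutions of (2), and we write $\kappa=\lambda_1/\lambda_n$. The notation $a=O(b)$ means $\|a\|\le(2p\kappa)^c\,b$ for an absolute constant $c$. In particular, the implied constants never depend on $\gamma$, $n$ or the gaps. The phrase "$\gamma$ large" means $\gamma\ge(2p\kappa)^c$ for a suitable absolute $c$.

Put $\eta=\gamma^{-1/4}$ and $\bar\delta=1/(4p\gamma)$. We call a pair $(X,\delta)$ *admissible* if

$$0<\delta\le\bar\delta,\qquad \|(1+\delta)^{-1}X^TX-I\|\le\eta\delta,\qquad r(X)\le\gamma^{-7/8}\delta.\tag{6}$$

For such a pair, let $U=\operatorname{uf}(X)$, let $U_\perp$ be an orthonormal basis of the orthogonal complement, and write

$$B=U^TAU,\quad C=U_\perp^TAU_\perp,\quad \Delta=G-I,\quad R=\Pi_XAX=F(U)G^{1/2},\quad r=r(X).$$

The eigenvalues of $B$ lie in $[1/\kappa,1]$. We have $\delta\le\eta$, $r\le\eta\delta$ and $M=G^{-1/2}BG^{1/2}$, so (6) gives

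$$\Delta=\delta I+O(\eta\delta),\qquad M=B+O(\eta\delta),\qquad L=(1+\delta)B+O(\eta\delta).\tag{7}$$

Moreover, $F(X)=R-X\Delta M=-\delta UB+O(\eta\delta)$. For $\gamma$ large, it follows that

$$\delta/(2\kappa)\le\|F(X)\|\le2\sqrt p\,\delta,\qquad \delta\le2\|X^TX-I\|.\tag{8}$$

On $\{W:X^TW=0\}$, consider the self-adjoint operator $\mathcal L_0W=(1+\delta)WB-\Pi_XAW$. Its eigenvalues are $(1+\delta)\beta-\mu$, where $\beta$ and $\mu$ range over the eigenvalues of $B$ and $C$. We call the pair *separated* if

$$|(1+\delta)\beta-\mu|\ge\delta/(2\kappa)\quad\text{for all such }\beta,\mu.\tag{9}$$

**Proposition 3.1 (one step).** *Let $\gamma$ be large and let $(X,\delta)$ be admissible and separated. Then (2) has a unique solution $Z=XS+W$, and both updates are defined. For either of them, with $\delta_+=\omega$, the following hold.*

1. *The norms $\|XS\|$ and $\|X^TZ\|$ lie in $[\delta/4,\sqrt p\,\delta]$. Furthermore, $T=-\delta B+O(\eta\delta)$, $\|Z\|=O(\gamma^{-7/8})$ and $\|W\|\le2\|\mathcal L_0^{-1}F(U)\|+O(r)$.*
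2. *We have $\|X_+-X\|=O(\|Z\|)$ and*
$$\delta_+\le\frac\delta2+\frac{\|W\|}{2\sqrt p},\qquad \delta_+\le\frac{\bar\delta}2+\gamma\sqrt p\,\delta\|W\|.\tag{10}$$
3. *If $\delta_+\le\bar\delta$, then $(X_+,\delta_+)$ is admissible.*

*Proof.* Multiplying the first equation of (3) by $\Pi_X$ and by $G^{-1}X^T$ turns (3) into

$$\mathcal LW:=WL-\Pi_XAW=R(I+S),\tag{11}$$

$$T=M-L+MS-SL+G^{-1}R^TW,\qquad \operatorname{sym}(T)=2\operatorname{sym}(GMS+R^TW).\tag{12}$$

By (7) and (9), the operator $\mathcal L_0^{-1}(\mathcal L-\mathcal L_0)$ has norm $O(\eta)\le\frac12$. Therefore (11) implies

$$\|W\|\le2\|\mathcal L_0^{-1}(R(I+S))\|=O(r/\delta)(1+\|S\|).\tag{13}$$

In (12), we have $\operatorname{sym}(M-L)=-\operatorname{sym}(\Delta M)=-\operatorname{sym}(B\Delta)+O(\delta^2)$. Also, $\operatorname{sym}(MS-SL)=O(\delta\|S\|)$, because $BS-SB$ is skew-symmetric. Hence

$$\operatorname{sym}\big(B(2S+\Delta)\big)=O(\delta^2+\delta\|S\|+r\|W\|).$$

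The same bound holds for $2S+\Delta$, since $\langle\Sigma,\operatorname{sym}(B\Sigma)\rangle\ge\|\Sigma\|^2/\kappa$ for symmetric $\Sigma$.

For the homogeneous linear system, these two estimates read $\|W\|=O(\eta\|S\|)$ and $\|S\|=O(\delta\|S\|+r\|W\|)$. They force $S=0$ and $W=0$. The system is square, so it has a unique solution. For that solution, the estimates give $S=O(\delta)$, then $W=O(r/\delta)=O(\gamma^{-7/8})$, and then

$$2S+\Delta=O\big(\delta(\delta+\|W\|)\big).\tag{14}$$

In particular, $S=-\frac\delta2I+O(\eta\delta)$. Item 1 now follows from (7), (12), (13) and $R(I+S)=F(U)+O(\delta r)$.

Since $\|Z\|^2=\|XS\|^2+\|W\|^2$, we have $\delta+\|W\|\le5\|Z\|$. By (14),

$$Y^TY-Z^TZ-I=\Delta+GS+SG=O(\delta\|Z\|).\tag{15}$$

Thus the eigenvalues of $Y^TY$ and of $Y^TY-Z^TZ+\omega I$ are at least $\frac14$, and both updates are defined. By item 1,

$$\delta_+\le(\gamma\sqrt p\,\delta+\sqrt\gamma\|Z\|)\|Z\|\le\frac{\|Z\|}{2\sqrt p},\qquad \delta_+\le\gamma p\delta^2+\gamma\sqrt p\,\delta\|W\|+O(\gamma^{-5/4}).$$

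As $\|Z\|\le\sqrt p\,\delta+\|W\|$ and $\gamma p\delta^2\le\bar\delta/4$, this proves (10). The square root is 1-Lipschitz, in the Frobenius norm, on symmetric matrices with eigenvalues at least $\frac14$. So $X_+-Y=O(\delta_++\|Z\|^2)$ for both updates, which completes item 2.

Finally, (3) gives $\Pi_YAY=\Pi_YXT=-\Pi_YZT$, whence $r(X_+)=O(\delta\|Z\|)$. Since $\delta_+\ge\gamma\delta\|Z\|/4>0$, we obtain $r(X_+)=O(\delta_+/\gamma)$. By (15), the matrix $(1+\delta_+)^{-1}X_+^TX_+-I$ is $O(\delta\|Z\|+\|Z\|^2)$ for (4) and $O(\delta\|Z\|)$ for (5). In both cases it is $O(\delta_+/\sqrt\gamma)$. For $\gamma$ large, these bounds imply item 3. $\square$

## 4. A gap-free Newton method for Oja's vector field

We now combine the Newton equation (2) with the updates of Section 3.

---

**Algorithm 1** (geometric Newton with stretched iterates)

**Require:** symmetric positive-definite $A$; parameter $\gamma\ge1$; one of the updates (4), (5).

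**Input:** orthonormal $U_0\in\mathbb R^{n\times p}$ with $F(U_0)\ne0$.

**Output:** iterates $X_0,X_1,\dots$

1. Set $\delta_0=\gamma\,r(U_0)/\|U_0^TAU_0\|_2$ and $X_0=(1+\delta_0)^{1/2}U_0$.
2. For $k=0,1,2,\dots$, solve (2) at $X_k$ for $Z_k$, and obtain $X_{k+1}$ from the chosen update.

---

In the analysis, $\delta_{k+1}$ denotes the value of $\omega$ at step $k$.

Let $[V\ V_\perp]$ be any orthogonal matrix with $AV=V\Lambda$ and $AV_\perp=V_\perp\Lambda'$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\Lambda'=\operatorname{diag}(\lambda_{p+1},\dots,\lambda_n)$. When $V^TX$ is invertible, put

$$E(X)=V_\perp^TX(V^TX)^{-1}.$$

The nonzero singular values of $E(X)$ are the tangents of the nonzero principal angles between the column spaces of $X$ and $V$. Let $g$ be the smallest *nonzero* value of $|\lambda_i-\lambda_j|/\lambda_1$, with $g=1$ if there is none.

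**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $A$ be any symmetric positive-definite matrix, let $\tau\ge1$, and let $\gamma\ge(2p\kappa\tau)^c$.*

*(a) Suppose that $r(U_0)\le\gamma^{-3}g^2\lambda_1$. Then, with either update, every Newton equation in Algorithm 1 has a unique solution, and $X_k$ converges Q-quadratically to a full-rank zero $X_\infty$ of $F$. Moreover, $\|X_\infty-U_0\|\le\gamma^2r(U_0)/(g\lambda_1)$.*

*(b) Suppose instead that $V^TU_0$ is invertible and that*

$$\|E(U_0)\|\le\tau,\qquad r(U_0)\le\gamma^{-5}\lambda_1.\tag{16}$$

*Then, with either update, every Newton equation has a unique solution, $\|E(X_k)\|\le\sqrt p\,\tau$ for all $k$, and $X_k$ converges Q-quadratically to an orthonormal basis of a principal subspace.*

*(c) Under the hypotheses of (b), with the Gram update, we have for all $k\ge1$*

$$\|F(X_k)\|\le\Big(\frac{\gamma^2}{\sqrt k}\Big)^{k}\|F(X_0)\|,\qquad r(X_k)\le\Big(\frac{\gamma^2}{\sqrt k}\Big)^{k}r(U_0).\tag{17}$$

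Part (a), where one may take $\tau=1$, covers all orthonormal matrices near any full-rank zero, isolated or not. The constant of the Q-quadratic rate depends on $g$, but (16) and (17) do not. The residual condition in (16) can be removed by a shift.

**Corollary 4.2 (global convergence).** *Let $A\ne0$ be any real symmetric matrix. Let $U_0$ be orthonormal, with $r(U_0)\ne0$, $V^TU_0$ invertible and $\|E(U_0)\|\le\tau$, where $\tau\ge1$. Take $\gamma\ge(4p\tau)^c$ and $s\ge3\sqrt p\,\gamma^5\|A\|_2$. Then Algorithm 1, applied to $A+sI$, converges Q-quadratically to an orthonormal basis of a principal subspace of $A$. With the Gram update, $r(X_k)\le(\gamma^2/\sqrt k)^k\,r(U_0)$ for all $k\ge1$.*

*Proof.* The eigenvalues of $A+sI$ lie in $[2s/3,4s/3]$, so its condition number is at most 2. The shift changes neither $V$ nor $r$, and $r(U_0)\le\sqrt p\,\|A\|_2\le\gamma^{-5}s/3$. Hence (16) holds for $A+sI$. $\square$

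We prove Theorem 4.1 by treating first the final quadratic phase and then the approach to it. Note that $\delta_0$ is unaffected by the normalization $\lambda_1=1$.

**Proposition 4.3 (final phase).** *Let $\gamma$ be large. Suppose that $(X_m,\delta_m)$ is admissible and that $\delta_m\le\gamma^{-3/2}g^2$. Then all later steps are uniquely defined, and $X_k$ converges Q-quadratically to a full-rank zero $X_\infty$ with $\|X_\infty-X_m\|=O(\delta_m/g)$.*

*Proof.* Consider an admissible pair with $\delta\le\gamma^{-3/2}g^2$. In the basis $[U\ U_\perp]$, the matrix $A$ differs from $\operatorname{diag}(B,C)$ by at most $r$ in spectral norm. By Weyl's inequality, each eigenvalue of $B$ or $C$ lies within $r$ of a unique point of the spectrum of $A$, to which we say that it *belongs*.

If $\beta$ and $\mu$ belong to the same eigenvalue, then $(1+\delta)\beta-\mu\ge\delta/\kappa-2r\ge\delta/(2\kappa)$. Otherwise, $|(1+\delta)\beta-\mu|\ge g-2r-\delta\ge g/2$. So the pair is separated.

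In an orthonormal eigenbasis of $\mathcal L_0$, the coordinates of $F(U)$ are the numbers $v^TAu$, where $u$ and $v$ are unit Ritz vectors in the column spaces of $U$ and $U_\perp$. Fix $u$, with Ritz value belonging to $\lambda$. Let $v$ be any unit vector in the span of those Ritz vectors of $U_\perp$ whose Ritz values belong to $\lambda$. Then $(A-\lambda I)u$ and $(A-\lambda I)v$ have norm at most $2r$. Since $v^Tu=0$,

$$|v^TAu|=\big|((A-\lambda I)v)^T(A-\lambda I)^\dagger(A-\lambda I)u\big|\le4r^2/g,$$

where $\dagger$ denotes the pseudoinverse. The coordinates for which $\beta$ and $\mu$ belong to the same eigenvalue therefore have total norm at most $4\sqrt p\,r^2/g$. Consequently,

$$\|\mathcal L_0^{-1}F(U)\|\le\frac{2r}g+\frac{2\kappa}\delta\cdot\frac{4\sqrt p\,r^2}g=O(r/g).$$

Proposition 3.1 gives $\|Z\|=O(\delta/g)$, and so $\delta_+=O(\gamma\delta^2/g^2)\le\delta/2$. The new pair satisfies the same hypotheses, and the argument repeats.

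Summing the steps, we find a limit with $\|X_k-X_\infty\|=O(\delta_k/g)$ for $k\ge m$. By (6) and (8), $X_\infty$ is orthonormal, $F(X_\infty)=0$ and $\delta_k=O(\|X_k-X_\infty\|)$. Hence $\|X_{k+1}-X_\infty\|=O(\gamma/g^3)\|X_k-X_\infty\|^2$. $\square$

From now on, the constants in "$O$" and "$\gamma$ large" have the form $(2p\kappa\tau)^c$. Let $\circ$ denote the entrywise product, and define $H\in\mathbb R^{(n-p)\times p}$ by

$$H_{ji}=1-\lambda_{p+j}/\lambda_i\in[0,1),\qquad\text{so that}\qquad H\circ E=(E\Lambda-\Lambda'E)\Lambda^{-1}.$$

Write $E=E(X)$, $U_1=V^TU$ and $\sigma=(1+\|E\|_2^2)^{1/2}$. The columns of $U$ and $U_\perp$ span the same spaces as those of $V+V_\perp E$ and $V_\perp-VE^T$. It follows that $\|U_1^{-1}\|_2=\|(V_\perp^TU_\perp)^{-1}\|_2=\sigma$. Multiplying $F(U)=AU-UB$ on the left by $V^T$ and by $V_\perp^T-EV^T$ yields

$$U_1BU_1^{-1}=\Lambda-V^TF(U)U_1^{-1},\qquad \|H\circ E\|\le\sigma^2r/\lambda_p.\tag{18}$$

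It is classical that the subspace flow is linear in the coordinates $E$; see, e.g., [11]. The Newton step turns out to be exactly an implicit Euler step for this linear flow, with a matrix-valued step size.

**Proposition 4.4 (the step in the coordinates $E$).** *Let $\gamma$ be large and let $(X,\delta)$ be admissible, with $V^TX$ invertible and $\|E\|\le\sqrt p\,\tau$. Then the pair is separated and $E_+=E(X_+)$ is defined. The difference $D=E-E_+$ satisfies $\|W\|\le2\|D\|$ and*

$$D(I-N)=\delta^{-1}H\circ E_+\quad\text{for some }N\in\mathbb R^{p\times p}\text{ with }\|N\|_2\le\frac1{4\sqrt p}.\tag{19}$$

*Proof.* By (18) and the Bauer–Fike theorem, every eigenvalue $\beta$ of $B$ is at least $\lambda_p-\sigma r$. The same argument applies to $AU_\perp-U_\perp C$, which also has norm $r$. It shows that every eigenvalue $\mu$ of $C$ is at most $\lambda_{p+1}+\sigma r$. Hence

$$(1+\delta)\beta-\mu\ge\delta/\kappa-2\sigma r\ge\delta/(2\kappa),$$

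and Proposition 3.1 applies.

Both $V^TX$ and $V^TY$ equal $U_1+O(\eta)$. So $V^TY$ is invertible, and $E_+=E(Y)$. From $T=-\delta B+O(\eta\delta)$ and (18), we get

$$-(V^TX)\,T\,(V^TY)^{-1}=\delta\big(\Lambda+O(\eta)\big)=\delta(I-N)\Lambda,\qquad N=O(\eta).$$

Now multiply (3) on the left by $V_\perp^T-E_+V^T$, which annihilates $Y$. The result is

$$(\Lambda'E_+-E_+\Lambda)V^TY=D\,(V^TX)\,T,$$

and (19) follows. Finally, $Y=(V+V_\perp E_+)V^TY$ and $\Pi_X(V+V_\perp E)=0$. Thus $W=\Pi_XY=-\Pi_XV_\perp D\,V^TY$, and $\|W\|\le2\|D\|$. $\square$

Equation (19) is a proximal step with a relative error, in the sense of [16], for the quadratic form $q(E)=\langle E,H\circ E\rangle$. The errors need not be summable, and $H$ may have arbitrarily small entries. To control them we use the norm

$$\|E\|_{1,2}=\Big(\sum_j\|e_j\|_1^2\Big)^{1/2},\qquad \|E\|\le\|E\|_{1,2}\le\sqrt p\,\|E\|,$$

where the $e_j$ are the rows of $E$.

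**Proposition 4.5 (monotonicity).** *Equation (19) implies*

$$\|E_+\|_{1,2}^2+\tfrac14\|D\|^2\le\|E\|_{1,2}^2,\qquad q(E_+)\le q(E),\qquad \delta\|D\|\le2\,q(E_+)^{1/2}.$$

*Proof.* Let $e,e_+,d$ be corresponding rows of $E,E_+,D$. By (19), each entry of $d-dN$ is a nonnegative multiple of the corresponding entry of $e_+$. Therefore

$$\|e_+\|_1+\|d-dN\|_1=\|e_++d-dN\|_1=\|e-dN\|_1.$$

Since $\|dN\|_1\le\sqrt p\,\|N\|_2\|d\|_1\le\frac14\|d\|_1$, we obtain $\|e_+\|_1+\frac12\|d\|_1\le\|e\|_1$. Squaring and summing over the rows proves the first inequality. The second follows from

$$q(E)-q(E_+)=2\langle D,H\circ E_+\rangle+q(D)\ge2\delta\langle D,D-DN\rangle\ge0.$$

For the third, $\frac34\delta\|D\|\le\|H\circ E_+\|\le q(E_+)^{1/2}$, because $H_{ji}^2\le H_{ji}$. $\square$

*Proof of Theorem 4.1.* Put $r_0=r(U_0)$. We have $\gamma r_0\le\delta_0\le\kappa\gamma r_0$. Under the hypothesis of either (a) or (b), the pair $(X_0,\delta_0)$ is therefore admissible.

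(a) Here $\delta_0\le\kappa\gamma^{-2}g^2\le\gamma^{-3/2}g^2$. Proposition 4.3 applies with $m=0$, and $\|X_\infty-U_0\|=O(\gamma r_0/g)\le\gamma^2r_0/g$.

(b) Write $E_k=E(X_k)$ and $D_k=E_k-E_{k+1}$. By (16) and (18),

$$q(E_0)\le\|E_0\|\,\|H\circ E_0\|=O(\gamma^{-5}).$$

We show by induction that $(X_k,\delta_k)$ is admissible, $\|E_k\|_{1,2}\le\sqrt p\,\tau$ and $q(E_k)\le q(E_0)$. Assume this at step $k$. By Propositions 3.1, 4.4 and 4.5, the step is uniquely defined and both inequalities pass to $k+1$. The same propositions give

$$\gamma\sqrt p\,\delta_k\|W_k\|\le4\gamma\sqrt p\,q(E_0)^{1/2}=O(\gamma^{-3/2})\le\bar\delta/2.$$

By (10), $\delta_{k+1}\le\bar\delta$. So the new pair is admissible, and the induction is complete.

Summing the first inequality of Proposition 4.5 gives $\sum_k\|D_k\|^2\le4p\tau^2$. By (10), $\delta_{k+1}\le\delta_k/2+\|D_k\|/\sqrt p$. Minkowski's inequality, applied to partial sums, then yields $(\sum_k\delta_k^2)^{1/2}\le2\delta_0+4\tau$. Since $\|Z_k\|\le\sqrt p\,\delta_k+2\|D_k\|$, we conclude that

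$$\Big(\sum_{k\ge0}\|Z_k\|^2\Big)^{1/2}\le9\sqrt p\,\tau.\tag{20}$$

In particular $\delta_k\to0$, and Proposition 4.3 gives Q-quadratic convergence to an orthonormal zero $X_\infty$. The bound on $E_k$ keeps $V^TX_\infty$ invertible. By (18), $X_\infty^TAX_\infty$ is similar to $\Lambda$, so $X_\infty$ spans a principal subspace.

(c) For the Gram update, $\delta_{j+1}\le\gamma\sqrt p\,\delta_j\|Z_j\|$. As in the analysis of quasi-Newton methods [17], we combine (20) with the inequality of arithmetic and geometric means:

$$\delta_k\le\delta_0\prod_{j<k}\big(\gamma\sqrt p\,\|Z_j\|\big)\le\delta_0\Big(\frac{9p\tau\gamma}{\sqrt k}\Big)^k.$$

By (8) and (6), $\|F(X_k)\|/\|F(X_0)\|\le4\kappa\sqrt p\,\delta_k/\delta_0$ and $r(X_k)/r_0\le\kappa\gamma^{1/8}\delta_k/\delta_0$. For $\gamma$ large, this proves (17). $\square$

The rate (17) also applies to the variance missed by the current subspace. Indeed, taking traces in (18) gives $\lambda_1+\dots+\lambda_p-\operatorname{tr}B\le\sqrt p\,\sigma r$, and $\sigma^2\le1+p\tau^2$ along the iteration.

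## 5. A worst-case example

One may ask whether the convergence is in fact quadratic uniformly in $A$. It is not, and the factor $k^{-k/2}$ in (17) cannot be improved.

**Proposition 5.1 (sharpness).** *Let $p=\tau=1$ and $\gamma\ge4^c$, with $c$ as in Theorem 4.1. For every $k\ge1$, there are a matrix $A$ of order $k+2$ with $\kappa\le2$ and a unit vector $U_0$ satisfying (16) such that, with either update,*

$$r(X_k)\ge\tfrac18\big(32\sqrt{k+1}\,\big)^{-k}\,r(U_0).$$

*Proof.* Put $a=(k+1)^{-1/2}$, $b=a/32$ and $h_j=\frac12\gamma^{-5}b^j$. Take

$$A=\operatorname{diag}(1,1-h_k,\dots,1-h_0),\qquad U_0=(1,a,\dots,a)^T/\sqrt2.$$

We label the entries of $E$ so that entry $j$ corresponds to the entry $h_j$ of $H$. Then $\|E_0\|=1$ and $r(U_0)\le\|(A-I)U_0\|\le2ah_0\le\gamma^{-5}$, so (16) holds. By Theorem 4.1(b), (6) and (18), we have $\delta_i\ge r(X_i)\ge\frac12\|H\circ E_i\|$ for all $i$. By (19), step $i$ multiplies entry $j$ by a number in $(0,1)$ that is at least $1-2h_j/\delta_i$.

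We claim that entry $j$ of $E_j$ is at least $a/2$ for $0\le j\le k$. If the claim holds for all $i<j$, then $\delta_i\ge ah_i/4$ for these $i$, and

$$\sum_{i<j}\frac{2h_j}{\delta_i}\le\frac8a\cdot\frac b{1-b}\le\frac12 .$$

The first $j$ steps thus multiply entry $j$ by at least $\frac12$, which proves the claim. Taking $j=k$ gives $r(X_k)\ge ah_k/4\ge b^k\,r(U_0)/8$. $\square$

## 6. Conclusion

We have shown that the Newton equation of [1] does not need spectral separation, provided that the iterates are kept slightly longer than orthonormal. A second-order change of the update achieves this. For a sufficiently large parameter $\gamma$, the method converges quadratically near non-isolated zeros, and its domain of convergence to principal subspaces contains a set defined without reference to the gaps. With the Gram update, its rate on that set is superlinear uniformly in the gaps and in $n$. The directions of $\mathbb R_*^{n\times p}/\mathrm O_p$ that are absent from the Grassmann manifold are what carry the required shift.

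Several limitations remain. The analysis is in exact arithmetic, and the thresholds for $\gamma$ and $s$ are large and have not been optimized. The asymptotic order that we prove is two, against three for Grassmann-based methods at nondegenerate zeros. The parameter $\gamma$ must grow with $\tau$, because Theorem 4.1(a) shows that, for fixed $\gamma$, non-principal zeros also attract nearby starting points. For a random start, $\tau$ typically grows with $n$, so the bounds are most informative for warm starts. Finally, we do not know whether the unaltered update $X+Z$, started from a stretched basis, has a gap-independent domain of convergence for general $p$.
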